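\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=\textup{(\roman*)}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\CI}{\mathcal{I}^\star_T}
\newcommand{\est}{\widehat\theta_T}
\newcommand{\Jl}{\underline{J}_T}
\newcommand{\Ju}{\overline{J}_T}
\newcommand{\Hl}{\underline{H}_T}
\newcommand{\Hu}{\overline{H}_T}
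\newcommand{\Dl}{\underline{D}_T}
\newcommand{\Du}{\overline{D}_T}
\newcommand{\eps}{\varepsilon}

\title{Minimality of Moderate Deviation Confidence Intervals\\
via an Overlap Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Ganguly and Sutter that
confidence intervals built from a moderate deviation rate function are
exponentially accurate and asymptotically minimal. The proof rests on the fact
that two intervals covering the same value overlap. A competitor can therefore
improve on an endpoint by no more than the length of the interval, and a
linear growth bound shows that this length is negligible. The same two facts
give consistency, the mischaracterization property and the eventual uniformly
most accurate (UMA) property. The argument works in every normed space. It uses
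neither the lower bound of the moderate deviation principle, nor goodness of
the rate function, nor tightness of the estimator.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a stochastic model is fitted to data, the quantity of interest is often a
single number $J(\theta)$, such as an expected loss or a stationary variance,
that depends on an unknown and possibly infinite-dimensional parameter
$\theta$. Let $\est$ be an estimator based on the data up to time $T$. Suppose
that it obeys a moderate deviation principle (MDP) with speed $1\ll b_T\ll T$
and rate function $I_\theta$, and put $a_T=\sqrt{T/b_T}$. Ganguly and Sutter
\cite{GS} form a confidence interval (CI) by minimizing and maximizing $J$ over
a slight enlargement of the set
$\{\theta: I_\theta(a_T(\est-\theta))\le r\}$. They show that it meets five
criteria.
\begin{enumerate}
\item \emph{Exponential accuracy}: it misses $J(\theta)$ with probability at
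most $e^{-(r+o(1))b_T}$.
\item \emph{Minimality}: after magnification by any factor $\alpha_T\ll a_T$,
it is asymptotically contained in every sufficiently regular, exponentially
accurate competitor.
\item \emph{Consistency}: its endpoints approach $J(\theta)$ at rate $1/a_T$.
\item \emph{Mischaracterization probability}: the chance that it rejects a
wrong value is not exponentially small.
\item \emph{Eventually UMA}: in the limit, no competitor is less likely to
cover a wrong value.
\end{enumerate}
The first two criteria make up their main theorem \cite[Theorem~3.13]{GS}, and
the others are treated in a companion result \cite[Theorem~3.15]{GS}.

We give a simpler proof of the main theorem, with all of its conclusions and
with fewer hypotheses. The original proof, which is the only earlier one known
to us, goes through five lemmas and a proposition based on the MDP lower bound.
Ours needs one elementary lemma and the following observation. With probability
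tending to one, the proposed CI and its competitor both contain $J(\theta)$, so
they overlap. The proposed CI has length $O(1/a_T)$, so it protrudes from the
competitor by at most that much, and $\alpha_T/a_T\to0$.

The companion result then takes a few more lines. One of its clauses, an almost
sure comparison, needs a regularity condition that is used in its original
proof but is absent from its statement. We include that condition and show in
Example~\ref{ex:2} that the clause is false without it.

\medskip
\noindent\textbf{Further related work.}
The search for least conservative bounds under an exponential error constraint
goes back to Van Parys, Mohajerin Esfahani and Kuhn \cite{VEK}. It was
continued in \cite{SVK} for more general data processes and in \cite{CVB} for
confidence sets under contamination. These papers work at speed $b_T=T$, where
the intervals do not shrink and our argument does not give minimality. At
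moderate speeds, Bennouna and Van Parys \cite{BV} treat i.i.d.\ data with
finite support, and Ming et al.\ \cite{MRSWW} treat the mean of bounded i.i.d.\
data. Both identify the optimal constant at scale $1/a_T$. This is a finer
conclusion than criterion (ii), obtained for much more special models.

The framework, the interval and the statements below come from \cite{GS}. So
does the proof of exponential accuracy, which is the classical inversion of
tests \cite[Section~3.5]{LR}. The fact that valid confidence intervals must
intersect is a familiar tool in adaptive estimation. It underlies Lepski's
method \cite{Lep}, the rule of Goldenshluger and Nemirovski \cite{GN}, and the
mean estimators of \cite[Section~4.2]{DLLO}. Our passage from pointwise to
uniform bounds is the usual covering argument from the Arzel\`a--Ascoli
theorem. What we add is the observation that overlap, together with
Lemma~\ref{lem:growth}, suffices for the theorems of \cite{GS}.

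\medskip
\noindent\textbf{Structure:}
Section~\ref{sec:discussion} compares the two approaches and introduces a
running example. Section~\ref{sec:framework} contains the definitions and the
statements, Theorems~\ref{thm:main} and~\ref{thm:further}. The complete proofs
are in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} comments on the
scope of the results.

\medskip
\noindent\textbf{Notation:}
Limits are taken as $T\to\infty$ unless stated otherwise, with $T$ ranging over
the positive reals or the positive integers. For nonnegative families,
$x_T\ll y_T$ means $x_T/y_T\to0$. Balls are open and have finite radius. An
\emph{interval-family} $\{[\Hl,\Hu]\}$ consists of functions $\Hl\le\Hu$ on the
space in which $\est$ takes its values. Real random variables $Y_T$ are
\emph{stochastically bounded} if
$\lim_{M\to\infty}\limsup_T\PP(|Y_T|>M)=0$. As in \cite{GS}, the events whose
probabilities appear are taken to be measurable.

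\section{Discussion of approaches to minimality}\label{sec:discussion}

\noindent\textbf{Lower bound approach:}
The proof in \cite{GS} is by contradiction. If a competitor's upper endpoint is
too low at $\theta$, then the rescaled set of estimator values at which it
fails is shown to contain a ball around the origin. The MDP lower bound for
this ball rules out exponential accuracy \cite[Proposition~4.6]{GS}. Three
lemmas bound the feasible parameters and the endpoints, and another provides
uniformity on compact sets \cite[Lemmas~4.2--4.5]{GS}. The companion theorem
further uses a convergence rate for $\est$ derived from goodness of $I_\theta$
\cite[Lemma~3.12]{GS} and a tightness theorem of Le~Cam.

\medskip
\noindent\textbf{Overlap approach:}
We look at the event on which both intervals succeed. All that we need from it
is that it is nonempty, since one outcome gives a point near $\theta$ at which
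the two intervals meet. No failure probability has to be bounded from below,
and no convergence rate for $\est$ is required.

\begin{example}[Drift of a Brownian motion]\label{ex:1}
Let $X_t=\theta t+W_t$, where $W$ is a standard Brownian motion and
$\theta\in\R$. Take $J(\theta)=\theta$ and $\est=X_T/T$ for real $T>0$. Then
$a_T(\est-\theta)$ is centered Gaussian with variance $1/b_T$, so the MDP holds
with $I_\theta(v)=v^2/2$. With enlargement parameter $\delta\ge0$, the interval
of \cite{GS} at the estimator value $u$ is
\begin{equation}\label{eq:BM}
\CI(u)=\Big[u-\frac{\sqrt{2r}+\delta}{a_T},\
u+\frac{\sqrt{2r}+\delta}{a_T}\Big].
\end{equation}
An interval that meets \eqref{eq:BM} improves on either endpoint by at most
$2(\sqrt{2r}+\delta)/a_T$. This gain tends to zero even after multiplication by
$\alpha_T\ll a_T$.
\end{example}

\section{Mathematical framework and main results}\label{sec:framework}

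Fix $r>0$ and $1\ll b_T\ll T$, and let $a_T=\sqrt{T/b_T}$. The data have law
$\PP_\theta$ for some $\theta\in\Theta$. The estimator $\est$ takes values in a
normed space $(V,\|\cdot\|)$, which need not be complete or separable.

\begin{assumption}\label{ass:cost}
There is an open set $\cO$ with $\Theta\subset\cO\subset V$ such that
$J:V\to\R$ is Lipschitz on each bounded subset of $\cO$.
\end{assumption}

\begin{definition}[Eventual equicontinuity]\label{def:equi}
A family $\{\phi_T\}$ of functions on $V$ is \emph{eventually equi-upper
semicontinuous} at $u_0$ if for each $\eps>0$ there are a ball $B$ centered at
$u_0$ and a time $T_0$ with
\[
\phi_T(u)\le\phi_T(u_0)+\eps\qquad\text{for all }u\in B,\ T\ge T_0 .
\]
It is \emph{eventually equi-lower semicontinuous} at $u_0$ if $\{-\phi_T\}$ has
this property, and \emph{eventually equicontinuous} at $u_0$ if both properties
hold. We write $\cU$, $\cL$ and $\cE$, respectively, for the classes of
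families with these properties at every point of $\Theta$.
\end{definition}

\begin{definition}[Exponential accuracy]
An interval-family $\{[\Hl,\Hu]\}$ is \emph{exponentially accurate} if
\[
\limsup_T\frac1{b_T}\log
\PP_\theta\big(J(\theta)\notin[\Hl(\est),\Hu(\est)]\big)\le-r
\qquad\text{for all }\theta\in\Theta.
\]
In particular, its coverage probability then tends to one.
\end{definition}

Given an \emph{inflation factor} $\alpha_T\ge0$, we measure how far a family
$\{[\Jl,\Ju]\}$ protrudes from a competitor $\{[\Hl,\Hu]\}$ by the two gaps
\begin{equation}\label{eq:gaps}
\Du=\alpha_T(\Ju-\Hu),\qquad \Dl=\alpha_T(\Hl-\Jl).
\end{equation}

\begin{definition}[Minimality]\label{def:minimal}
Let $\{[\Jl,\Ju]\}$ be exponentially accurate, with $\{\Jl\}$ and $\{\Ju\}$ in
$\cE$.
\begin{enumerate}
\item It is \emph{pointwise minimal} for $\{\alpha_T\}$ if every exponentially
accurate competitor with $\{\alpha_T(\Hl-J)\}\in\cL$ and
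$\{\alpha_T(\Hu-J)\}\in\cU$ satisfies
\[
\limsup_T\max\{\Dl(\theta),\Du(\theta)\}\le0
\qquad\text{for all }\theta\in\Theta.
\]
\item It is \emph{locally uniformly minimal} for $\{\alpha_T\}$ if every
exponentially accurate competitor with
\begin{equation}\label{eq:regular}
\{\alpha_T(\Hl-J)\}\in\cE\quad\text{and}\quad\{\alpha_T(\Hu-J)\}\in\cE
\end{equation}
satisfies
\[
\limsup_T\sup_{\theta\in\Theta_0}\max\{\Dl(\theta),\Du(\theta)\}\le0
\qquad\text{for all compact }\Theta_0\subset\Theta.
\]
\end{enumerate}
\end{definition}

This is \cite[Definition~3.4]{GS} for the classes used in the main theorem
there, with one difference. In \cite{GS} the unscaled endpoints of a competitor
must lie in the respective classes as well. Omitting this requirement only
admits more competitors.

\begin{assumption}\label{ass:est}
There are functions $I_\theta:V\to[0,\infty]$, $\theta\in\Theta$, with the
following properties.
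\begin{enumerate}
\item For each $\theta\in\Theta$, we have $\est\to\theta$ in
$\PP_\theta$-probability, and for every closed $G\subset V$,
\begin{equation}\label{eq:upper}
\limsup_T\frac1{b_T}\log\PP_\theta\big(a_T(\est-\theta)\in G\big)
\le-\inf_{v\in G}I_\theta(v).
\end{equation}
\item For all sequences $\theta_n\in\Theta$ and $v_n\in V$:
\begin{enumerate}[label=(\alph*)]
\item if $\sup_n\|\theta_n\|<\infty$ and $\|v_n\|\to\infty$, then
$I_{\theta_n}(v_n)\to\infty$;
\item if $\|\theta_n\|\to\infty$ and $\|v_n\|/\|\theta_n\|\to\infty$, then
$\limsup_n I_{\theta_n}(v_n)=\infty$.
\end{enumerate}
\end{enumerate}
\end{assumption}

Assumptions~\ref{ass:cost} and~\ref{ass:est} are
\cite[Assumptions~3.1 and~3.10]{GS}, with the MDP lower bound and the goodness
of $I_\theta$ removed.

\subsection{Construction of the interval-family}

Let $\Gamma^0_\theta=\{v\in V:I_\theta(v)\le r\}$. For $\delta>0$, let
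$\Gamma^\delta_\theta$ be the open set of points at distance less than $\delta$
from $\Gamma^0_\theta$. Fix $\delta\ge0$. The parameters that are feasible for
the estimator value $u\in V$ form the set
\[
F_T(u)=\{\theta\in\Theta: a_T(u-\theta)\in\Gamma^\delta_\theta\}.
\]
The interval of Ganguly and Sutter is $\CI=[\Jl,\Ju]$, where
\begin{equation}\label{eq:endpoints}
\Jl(u)=\inf_{\theta\in F_T(u)}J(\theta),\qquad
\Ju(u)=\sup_{\theta\in F_T(u)}J(\theta),
\end{equation}
and $\Jl(u)=\Ju(u)=J(u)$ if $F_T(u)$ is empty. We suppress $r$ and $\delta$ in
the notation. Part (ii) below shows that the endpoints are finite wherever we
need them to be.

\begin{theorem}[{Minimal interval; \cite[Theorem~3.13]{GS}}]\label{thm:main}
Let Assumptions~\ref{ass:cost} and~\ref{ass:est} hold. Let $\delta>0$, or let
$\delta=0$ and every $I_\theta$ be continuous. Let $\alpha_T\ll a_T$.
\begin{enumerate}
\item The family $\{\CI\}$ is exponentially accurate. In particular, for each
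$\theta\in\Theta$, the events $\{J(\theta)>\Ju(\est)\}$ and
$\{J(\theta)<\Jl(\est)\}$ have $\PP_\theta$-probability at most
$e^{-(r+o(1))b_T}$.
\item For each bounded $B\subset\cO$ there are constants $C$ and $T_0$ such
that
\[
\max\{|\Jl(u)-J(u)|,\,|\Ju(u)-J(u)|\}\le C/a_T
\qquad\text{for all }u\in B,\ T\ge T_0.
\]
Hence $\alpha_T(\Jl-J)$ and $\alpha_T(\Ju-J)$ tend to zero uniformly on $B$.
\item The families $\{\alpha_T(\Jl-J)\}$ and $\{\alpha_T(\Ju-J)\}$, and also
$\{\Jl\}$ and $\{\Ju\}$, are eventually equicontinuous at every point of $\cO$.
\item The family $\{\CI\}$ is pointwise minimal for $\{\alpha_T\}$.
\item The family $\{\CI\}$ is locally uniformly minimal for $\{\alpha_T\}$.
\end{enumerate}
\end{theorem}

The second theorem concerns the random interval $\CI(\est)$.

\begin{theorem}[{Further optimality properties; cf.\ \cite[Theorem~3.15]{GS}}]
\label{thm:further}
In the setting of Theorem~\ref{thm:main}, let $\theta,\tilde\theta\in\Theta$,
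and let $\{[\Hl,\Hu]\}$ be any exponentially accurate interval-family.
\begin{enumerate}
\item Under $\PP_\theta$, both $a_T(\Jl(\est)-J(\theta))$ and
$a_T(\Ju(\est)-J(\theta))$ are stochastically bounded.
\item If $J(\tilde\theta)>J(\theta)$, then
$\PP_\theta(J(\tilde\theta)>\Ju(\est))\to1$. If $J(\tilde\theta)<J(\theta)$,
then $\PP_\theta(J(\tilde\theta)<\Jl(\est))\to1$. In particular, the logarithms
of these probabilities are $o(b_T)$.
\item For every $\kappa>0$, we have
$\PP_\theta(\max\{\Dl(\est),\Du(\est)\}>\kappa)\to0$. If $\est\to\theta$
$\PP_\theta$-a.s.\ and \eqref{eq:regular} holds, then
\[
\limsup_T\max\{\Dl(\est),\Du(\est)\}\le0\qquad\PP_\theta\text{-a.s.}
\]
\item If $J(\tilde\theta)\ne J(\theta)$, then
\begin{align*}
\limsup_T\big[\PP_\theta(J(\tilde\theta)\le\Ju(\est))
-\PP_\theta(J(\tilde\theta)\le\Hu(\est))\big]&\le0,\\
\limsup_T\big[\PP_\theta(J(\tilde\theta)\ge\Jl(\est))
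-\PP_\theta(J(\tilde\theta)\ge\Hl(\est))\big]&\le0,\\
\limsup_T\big[\PP_\theta(J(\tilde\theta)\in\CI(\est))
-\PP_\theta(J(\tilde\theta)\in[\Hl(\est),\Hu(\est)])\big]&\le0.
\end{align*}
The last inequality is the eventual UMA property.
\end{enumerate}
\end{theorem}

\begin{remark}
Several hypotheses of \cite[Theorem~3.15]{GS} have been dropped: that
$I_\theta$ is positive away from the origin, that $\Theta$ is open or contains
the values of $\est$, and that $\est$ is tight. On the other hand, the almost
sure clause of (iii) is printed there for competitors with
$\{\Hl\},\{\Hu\}\in\cE$, without mention of \eqref{eq:regular}. Its proof
appeals to locally uniform minimality and so uses \eqref{eq:regular}. For
bounded $\alpha_T$ the printed condition implies \eqref{eq:regular}. For
unbounded $\alpha_T$ it is not enough, as we show next.
\end{remark}

\subsection{Revisiting Brownian motion}

\begin{example}[Two restrictions that cannot be removed]\label{ex:2}
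Take $\delta>0$ in Example~\ref{ex:1}. All hypotheses of \cite{GS} on the model
hold with $\Theta=\cO=V=\R$, and $\est\to\theta$ almost surely.

First, $\alpha_T=a_T$ is not allowed in Theorem~\ref{thm:main}. Use
\eqref{eq:BM} with $\delta/2$ in place of $\delta$ as the competitor. It is
exponentially accurate, and it satisfies \eqref{eq:regular} because both
families there are constant. Yet $\Du\equiv\delta/2$.

Second, \eqref{eq:regular} cannot be replaced by $\{\Hl\},\{\Hu\}\in\cE$ in
Theorem~\ref{thm:further}(iii). Let $\alpha_T=\sqrt{a_T}$ and shift the
interval at the single point $u=0$:
\[
\Hl=\Jl-\alpha_T^{-1}\mathbf 1_{\{0\}},\qquad
\Hu=\Ju-\alpha_T^{-1}\mathbf 1_{\{0\}}.
\]
Both families converge uniformly to $J$, so they belong to $\cE$. The
competitor is exponentially accurate because $\PP_\theta(\est=0)=0$ for all $T$
and $\theta$. Under $\PP_0$, however, $\Du(\est)=\mathbf 1_{\{W_T=0\}}$.
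Brownian motion returns to zero at arbitrarily large times, so
$\limsup_T\Du(\est)=1$ almost surely.
\end{example}

\section{Preparation and proofs}\label{sec:proofs}

\noindent\textbf{Proof roadmap:}
\begin{itemize}
\item The interval covers $J(\theta)$ because the true parameter is very likely
to be feasible.
\item It is short because $\Gamma^\delta_\theta$ grows at most linearly in
$\theta$.
\item It is minimal because it is short and overlaps every competitor.
\end{itemize}

\begin{lemma}[Linear growth]\label{lem:growth}
Under Assumption~\ref{ass:est}\textup{(ii)}, there is $K>0$ such that
$\|v\|\le K(1+\|\theta\|)$ for all $\theta\in\Theta$ and
$v\in\Gamma^\delta_\theta$.
\end{lemma}

\begin{proof}
It suffices to treat $\delta=0$ and then add $\delta$ to $K$. If no $K$ works,
there are $\theta_n$ and $v_n$ with $I_{\theta_n}(v_n)\le r$ and
$\|v_n\|>n(1+\|\theta_n\|)$. Along a subsequence, $\|\theta_n\|$ is either
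bounded or tends to infinity. The first case contradicts (a), and the second
contradicts (b).
\end{proof}

Replacing $J$ by $-J$ and $[\Hl,\Hu]$ by $[-\Hu,-\Hl]$ interchanges the lower
and upper endpoints and the two gaps in \eqref{eq:gaps}. We therefore compare
only upper endpoints below.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Fix $\theta\in\Theta$, and let $G$ be the closure of
$V\setminus\Gamma^\delta_\theta$. Then $I_\theta\ge r$ on $G$. For $\delta>0$
this holds because $\Gamma^\delta_\theta$ is open and contains
$\Gamma^0_\theta$, and for $\delta=0$ it holds by continuity. If
$J(\theta)\notin\CI(\est)$, then $\theta\notin F_T(\est)$, and so
$a_T(\est-\theta)\in G$. Now apply \eqref{eq:upper}.

\smallskip
(ii) Suppose that $\|u\|\le R$ on $B$, and let $T$ be so large that
$a_T\ge2K$. For $u\in B$ and $\theta\in F_T(u)$, Lemma~\ref{lem:growth} gives
\[
a_T\|u-\theta\|\le K(1+\|\theta\|)\le K(1+R)+\tfrac12a_T\|u-\theta\|.
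\]
Hence
\begin{equation}\label{eq:distance}
\|u-\theta\|\le 2K(1+R)/a_T\le1+R.
\end{equation}
Thus $u$ and $\theta$ lie in $\{w\in\cO:\|w\|\le1+2R\}$, where $J$ has some
Lipschitz constant $L$. So $|J(\theta)-J(u)|\le C/a_T$ with $C=2KL(1+R)$. Take
the infimum and the supremum over $\theta\in F_T(u)$. If $F_T(u)$ is empty,
there is nothing to prove.

\smallskip
(iii) By (ii), on any ball in $\cO$ each of the four families converges
uniformly to a continuous function, namely $0$ or $J$. This implies eventual
equicontinuity at the center of the ball.

\smallskip
(iv) Fix a competitor as in Definition~\ref{def:minimal}(i), a point
$\theta\in\Theta$ and $\eps>0$. By (iii), the family
$\Du=\alpha_T(\Ju-J)-\alpha_T(\Hu-J)$ belongs to $\cL$. So there is a ball
$B\subset\cO$ centered at $\theta$ such that, for large $T$, we have
$\Du(\theta)\le\Du(u)+\eps$ for all $u\in B$. Each of the three events
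\[
\est\in B,\qquad \Jl(\est)\le J(\theta),\qquad J(\theta)\le\Hu(\est)
\]
has $\PP_\theta$-probability tending to one. For large $T$ they therefore have
an outcome in common, which gives a point $u_T\in B$ with
$\Jl(u_T)\le\Hu(u_T)$. By (ii),
\[
\Du(\theta)\le\Du(u_T)+\eps
\le\alpha_T\big(\Ju(u_T)-\Jl(u_T)\big)+\eps
\le 2C\alpha_T/a_T+\eps .
\]
Let $T\to\infty$ and then $\eps\to0$.

\smallskip
(v) Under \eqref{eq:regular}, part (iii) gives $\{\Du\}\in\cE$. Fix $\eps>0$.
Using also (iv), we find for each $\theta\in\Theta$ a ball $B_\theta\subset V$
centered at $\theta$ and a time $T_\theta$ with
\begin{equation}\label{eq:local}
\Du(u)\le\Du(\theta)+\eps\le2\eps
\qquad\text{for all }u\in B_\theta,\ T\ge T_\theta .
\end{equation}
Finitely many of these balls cover a given compact set $\Theta_0\subset\Theta$.
Hence $\sup_{\Theta_0}\Du\le2\eps$ for large $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:further}]
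Fix a ball $B\subset\cO$ centered at $\theta$, and take $C$ from
Theorem~\ref{thm:main}(ii). With probability tending to one, $\est\in B$ and
$J(\theta)\in\CI(\est)$. For large $T$ the interval then has length at most
$2C/a_T$, so
\begin{equation}\label{eq:collapse}
\PP_\theta\Big(\CI(\est)\subset
\big[J(\theta)-2C/a_T,\ J(\theta)+2C/a_T\big]\Big)\to1 .
\end{equation}
This proves (i) and, since $a_T\to\infty$, also (ii).

\smallskip
(iii) With probability tending to one, $\Hu(\est)\ge J(\theta)$ and the event
in \eqref{eq:collapse} occurs. In that case $\Du(\est)\le2C\alpha_T/a_T$, which
proves the first claim. For the second, consider an outcome on which
$\est\to\theta$. For each $\eps>0$, the estimator eventually stays in the ball
$B_\theta$ of \eqref{eq:local}. So $\limsup_T\Du(\est)\le2\eps$ on this
outcome.

\smallskip
(iv) Consider the first inequality. If $J(\tilde\theta)>J(\theta)$, its first
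probability tends to zero by (ii). If $J(\tilde\theta)<J(\theta)$, its second
probability is at least $\PP_\theta(J(\theta)\le\Hu(\est))$, which tends to
one. The second inequality is symmetric. In the third, the first probability
tends to zero by (ii).
\end{proof}

\begin{remark}
As in \cite[Remark~3.16]{GS}, continuity of $I_\theta$ for $\delta=0$ matters
only for exponential accuracy. The proofs of Theorem~\ref{thm:main}(ii) and
(iii) do not use it. By (ii), the endpoints for $\delta=0$ and $\delta=1$
differ by $O(1/a_T)$, uniformly on bounded subsets of $\cO$. So the
inequalities of Definition~\ref{def:minimal} carry over from $\delta=1$ to
$\delta=0$. So do \eqref{eq:local} and, with a larger constant,
\eqref{eq:collapse}, and with them Theorem~\ref{thm:further}.
\end{remark}

\section{Concluding reflections on minimality}\label{sec:conclusion}

After parts (i) and (ii) of Theorem~\ref{thm:main}, the proofs never return to
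the rate function or to formula \eqref{eq:endpoints}. Every exponentially
accurate family whose endpoints lie within $O(1/a_T)$ of $J$, locally
uniformly, is therefore minimal in the sense of Definition~\ref{def:minimal}.
This notion of minimality constrains the order of the length but not its
leading constant. To compare constants one needs finer criteria, such as those
of \cite{BV,MRSWW}.

The argument is also local. Suppose that $J$ is only Lipschitz in a
neighborhood of each point of $\cO$. By \eqref{eq:distance}, the parameters
feasible for points of a given ball eventually lie in the concentric ball of
twice the radius. Theorem~\ref{thm:main}(ii) thus holds for all sufficiently
small balls around any point of $\cO$, and the later steps need no more. All
other conclusions remain valid. This covers the stationary variance
$J(\theta)=1/(2\theta)$ of the Ornstein--Uhlenbeck process studied in
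\cite{GS}, which is not Lipschitz on the bounded subset $(0,1)$ of
$\Theta=(0,\infty)$.

\end{document}
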